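# Growth Rates for the Price of a Worst-Case Guarantee in Finite MDPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A planner who must guarantee a minimum total reward in every outcome generally gives up some expected reward. We determine how this loss can grow with the horizon $T$ in a fixed finite Markov Decision Process with rational data. Suppose the guaranteed amount is the best possible one minus a constant, or a feasible affine function of $T$ with rational slope. Let $\lambda_i$ be the $i$-fold iterated logarithm of $T$, with $\lambda_0=T$. On each residue class of $T$ modulo some period, the loss is either bounded or has the exact order $\lambda_i$, $\sqrt{\lambda_i}$, or $\sqrt{\lambda_i}\,\lambda_j$ with $j>i$.

Conversely, we construct an example for each of these rates. The examples give the same rates for every utility function whose slopes lie between two positive constants.

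## Categories and Subject Descriptors

I.2.8 [**ARTIFICIAL INTELLIGENCE**]: Dynamic Programming

## General Terms

Theory

## Keywords

Worst-Case Constraints, Lower Bounds, Markov Decision Processes

## 1. INTRODUCTION

A policy that maximizes expected reward in a Markov Decision Process (MDP) may perform badly in some outcomes. Ermon, Gomes, Selman and Vladimirsky [7] proposed optimizing only over policies whose total reward clears a threshold $L$ in every outcome. They find an optimal such policy by Dynamic Programming over accumulated rewards, pruned with max-min values. In their experiments, the guarantee is free on one instance and increases the expected travel time on another. This raises the question of how much even the best constrained policy must lose. We call this loss the *price* of the guarantee.

In this paper, we determine the possible orders of the price as the horizon $T$ grows. We fix a finite MDP with rational data and use linear utility. The threshold is the max-min value minus a constant, or a feasible affine function of $T$ with rational slope. Theorem 1 shows that, on each residue class of $T$ modulo some period, one plus the price has one of the orders

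$$
\begin{gathered}
T,\quad \sqrt T\log T,\quad \sqrt T\log\log T,\quad\dots,\quad \sqrt T,\\
\log T,\quad \sqrt{\log T}\,\log\log T,\quad \sqrt{\log T}\,\log\log\log T,\quad\dots,\quad\sqrt{\log T},\\
\log\log T,\quad\dots,\quad 1 .
\end{gathered}
$$

Thus a sublinear price is $O(\sqrt T\log T)$, and a price that is $o(\sqrt T)$ is $O(\log T)$. Orders such as $T^{2/3}$, $\sqrt{T\log T}$, $\log^2T$ and $\log^*T$ cannot occur.

Theorem 2 shows that every order on the list occurs, even at the tightest feasible guarantee. Five states suffice for $\sqrt T\log T$, and seven for $\log\log T$. These lower bounds hold against all randomized history-dependent policies.

Two mechanisms generate the list. First, a reserve of $k$ pays for $k$ attempts at a gamble, so a reserve of order $\log N$ insures against a loss of $N$. Second, a planner who can raise wealth only by a fair random walk, and can abandon the walk at cost $M$, pays about $\sqrt M$ per unit of reserve. Most of our work goes into showing that the listed combinations account for every finite MDP.

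## 2. RELATED WORK

The constrained problem we study, and the feasibility test through max-min values, come from [7]. In verification, Bruyère, Filiot, Randour and Raskin [5] studied the same combination of objectives, under the name *beyond worst-case synthesis*, for shortest paths and mean payoff. Clemente and Raskin [6] extended the mean-payoff results to infinite memory and several dimensions. A mean-payoff criterion measures the loss per step, so it does not distinguish between sublinear prices.

The closest techniques are those of Brázdil, Kučera and Novotný [4], who optimize mean payoff while keeping a counter nonnegative. They pump the counter and then use the exponentially small probability of exhausting it. This is the first mechanism above. The distinction between raising a counter with positive drift and with zero drift appears in work on one-counter MDPs [3], from which we use one theorem. Ajdarów and Kučera [1] classify the growth of a different kind of quantity, such as termination time as a function of the initial counter.

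Bounded regret is known for particular budgeted problems with known distributions, such as the multisecretary problem with finitely many types [2] and, under regularity assumptions, knapsacks with replenishable resources [9]. We know of no earlier classification of the finite-horizon price of a worst-case guarantee, and no earlier examples of the iterated rates for it.

## 3. PROBLEM DEFINITION

An MDP has a finite state set $S$ and a finite nonempty set of actions at each state. An action draws an *outcome* $(r,s')$, consisting of a reward and a next state, from a finitely supported distribution. Rewards and probabilities are rational. By duplicating states, the reward can be made a function of $(s,a,s')$ as in [7]. Policies may be randomized and history-dependent, and $w_t$ is the sum of the first $t$ rewards.

**The Price.** From an initial state $s$, let $v_T(s)$ be the largest expected value of $w_T$, and let $d_T(s)$ be the largest total that some policy guarantees. For $L\le d_T(s)$, let $v_{T,L}(s)$ be the largest expected value of $w_T$ among policies that guarantee $w_T\ge L$. The price is

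$$\Delta_T(s,L)=v_T(s)-v_{T,L}(s).$$

The constraint in [7] is strict. For our thresholds this only shifts $L$ by a constant, because rewards lie in a lattice.

**Rates.** We write $f\lesssim g$ for $f=O(g)$, $f\asymp g$ for $f=\Theta(g)$, and $f\ll g$ for $f=o(g)$. Constants may depend on the MDP and other fixed data, but not on $T$. Put $\lg z=\log_2(2+z)$, and let $\lambda_0=T$, $\lambda_{i+1}=\lg\lambda_i$, and $\lambda_\infty=1$. The set of rates is

$$\mathcal R=\{\lambda_i:0\le i\le\infty\}\ \cup\ \{\sqrt{\lambda_i}\,\lambda_j:0\le i<j\le\infty\}.$$

It is totally ordered by $\ll$.

**Known Facts.** We use three published results about finite MDPs.

(F1) There are functions $\mu,h$ on $S$ such that
$$\gamma(s,a):=\mu(s)-\mathbb E\mu(s')\ge0,\qquad \delta(s,a):=\mu(s)+h(s)-\mathbb E[r+h(s')]\ge0$$
for all actions, and every state has an action with $\gamma=\delta=0$. Here $\mu$ is the optimal long-run average reward [10, Chapter 9].

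(F2) There are rational numbers $g(s)$ with $d_T(s)=Tg(s)+O(1)$. This is the theorem of Zwick and Paterson [11], applied to the game in which an adversary chooses the outcomes.

(F3) With integer rewards, some deterministic stationary policy maximizes the probability of $\limsup w_t=+\infty$ from every state. This is [3, Theorem 4], after subdividing transitions and changing signs; see also [8].

The process $w_t+(T-t)\mu(s_t)+h(s_t)$ has conditional mean increment $-\delta_t-(T-t-1)\gamma_t$. Hence every policy and stopping time $\sigma\le T$ satisfy

$$\mathbb E[w_\sigma+(T-\sigma)\mu(s_\sigma)]=T\mu(s_0)-\mathbb E\sum_{t<\sigma}\big(\delta_t+(T-t-1)\gamma_t\big)+O(1).\tag{1}$$

In particular, $v_T=T\mu+O(1)$ and $g\le\mu$.

## 4. REMOVING THE HORIZON

We first replace the finite-horizon problem by a stationary one in which $T$ appears only as a penalty.

## 4.1 Max-Min Values

LEMMA 1. *There are $p,k_0\ge1$ such that $d_{k+p}(s)=d_k(s)+pg(s)$ for all $s$ and all $k\ge k_0$.*

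PROOF. The vectors $\bar d_k=d_k-kg$ are bounded and lie in a lattice, so they take finitely many values. They satisfy
$$\bar d_{k+1}(s)=\max_a\min_{(r,s')}\big[r-g(s)+\bar d_k(s')+k(g(s')-g(s))\big].$$
The left side is bounded. For large $k$, it is therefore unchanged if each term with $g(s')\ne g(s)$ is replaced by the infinity of the appropriate sign. From then on $\bar d_{k+1}$ is a fixed function of $\bar d_k$, so the sequence is eventually periodic. □

## 4.2 Toll Processes

A *toll process* is a finite MDP with state set $Q$ and integer rewards, together with *tolls* $\delta(q,a)\ge0$ and *floors* $\theta(q)\in\mathbb Z\cup\{\pm\infty\}$. We require some $\alpha>0$ and $h:Q\to\mathbb R$ such that every action satisfies

$$\mathbb E[r+h(q')]-h(q)\ge\alpha-\delta(q,a).\tag{2}$$

A *configuration* $c=(q,x)$ consists of a state and an integer wealth, to which rewards are added. At each step, the planner either takes an action and pays its toll, or *quits* for good and pays $T$. It must quit if $x<\theta(q)$. Payments do not affect wealth, and there is no horizon.

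Let $J(c)=J_T(c)$ be one plus the least expected total payment. Then $1\le J\le T+1$, and $J$ is nonincreasing in wealth. Since payments are nonnegative and action sets are finite, there is an optimal deterministic policy that depends only on the configuration [10, Section 7.3]. We fix one for each $T$.

Stopping times below are never later than the quitting time. If $\sigma$ is almost surely finite, every policy satisfies

$$J(c)\le\mathbb E\Big[\sum_{t<\sigma}\delta_t+J(c_\sigma)\Big],\tag{3}$$

with equality for the optimal policy.

By (2), $w_t$ is at least $\alpha t-\sum_{i<t}\delta_i-O(1)$ plus a mean-zero martingale with bounded increments. For bounded $\sigma$, this gives

$$\alpha\,\mathbb E\sigma\le\mathbb E\sum_{t<\sigma}\delta_t+\mathbb Ew_\sigma+O(1).\tag{4}$$

If $\sigma\le T$ and $\varepsilon>0$ is fixed, the inequalities of Markov and Kolmogorov also give

$$\mathbb P[w_\sigma\le\alpha\sigma-\varepsilon T]\lesssim\frac{1+\mathbb E\sum_{t<\sigma}\delta_t}{T}.\tag{5}$$

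A *rule* on $X\subseteq Q$ selects, at each state of $X$, an action whose outcomes all stay in $X$. We call $X$ *rising* if it has a rule under which every recurrent class has positive mean reward. We call $X$ *free* if it has a rule with zero tolls on every recurrent class. By (2), such a rule also shows that $X$ is rising.

The empty set has both properties. Both are preserved by unions: use the first rule on the first set and the second rule elsewhere. Every set therefore has a largest rising subset and a largest free subset.

LEMMA 2. *There is $\beta\in(0,1)$ for which the following hold.*

*(a) Under the rule of a rising set, the expected time to gain $y\ge1$ is $O(y)$, and the probability of ever losing $y$ is $O(\beta^y)$. Under the rule of a free set, the expected total toll is $O(1)$.*

*(b) Suppose $q$ lies in no free subset of $X$. For a policy started at $q$, let $\sigma$ be the first time it quits or is outside $X$. Uniformly over policies, as $m\to\infty$,*
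$$\mathbb E\sum_{t<\sigma\wedge m}\delta_t+m\,\mathbb P[\sigma<m]\gtrsim m.$$

*(c) If $R\subseteq Q$ has no nonempty rising subset, there is $\eta:R\to\mathbb R$ with $\mathbb E[r+\eta(q')]\le\eta(q)$ for every action that stays in $R$.*

PROOF. (a) Apply (F1) to the Markov chain of the rule. Adding a function of the state to $w_t$ gives a process with bounded increments whose conditional means exceed a positive constant. The first two claims follow from optional stopping and Azuma's inequality. A free rule pays tolls only at transient states.

(b) Send the process to a sink with toll 1 per step when it quits or leaves $X$. Apply (F1) with the negated tolls as rewards. The average reward is nonpositive everywhere, so the stationary policy given by (F1) preserves the set where it is zero. That set is a free subset of $X$. The average reward at $q$ is therefore negative, and (1) gives the claim.

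(c) Keep the actions that stay in $R$, and add a zero-reward loop at every state. A recurrent class with positive mean reward would be a rising set. The optimal average reward is therefore zero everywhere, and (F1) supplies $\eta$. □

## 4.3 The Reduction

We call thresholds $L_T$ *regular* at $s$ if $L_T\le d_T(s)$ for all large $T$, and either $L_T=d_T(s)-\ell_0$ or $L_T=\ell T+\ell_0$, where $\ell_0$ is a constant and $\ell$ is rational.

LEMMA 3. *Let $L_T$ be regular at $s_0$, and fix a residue class of $T$ modulo the period $p$ of Lemma 1. There are a toll process and a configuration $c$ such that $1+\Delta_T(s_0,L_T)\asymp J_T(c)$ on this class.*

PROOF. By Lemma 1, $L_T-\ell T$ is eventually constant on the class for some rational $\ell$. Subtract $\ell$ from every reward, and scale the rewards to integers. This multiplies the price $\Delta$ by a constant. The constraint becomes $x_0+w_T\ge0$ for a fixed integer $x_0$. We take $\mu,h,\gamma,\delta,g,d_k$ for these new rewards and write $x_t=x_0+w_t$.

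Let $Q=S\times\mathbb Z_p$, where the second coordinate is the remaining time modulo $p$. Set
$$\theta(s,\varphi)=\begin{cases}-\infty&g(s)>0,\\ -d_k(s)\ \text{ for } k\ge k_0,\ k\equiv\varphi&g(s)=0,\\ +\infty&g(s)<0.\end{cases}$$
Where $\mu(s)>0$, keep the actions with $\gamma=0$ and give them toll $\delta$. Where $\mu(s)\le0$, allow only a loop with reward 1 and toll 0. Then (2) holds. Let $c=((s_0,T\bmod p),x_0)$ and $J=J_T(c)$.

*We show $\Delta\lesssim J$.* In the MDP, follow the optimal toll policy until the first time $\sigma$ at which one of the following holds, taking the first case that applies:

1. $\sigma=T-k_0$;
2. the toll policy quits;
3. $\mu(s_\sigma)\le0$;
4. its action has an outcome with $x_\sigma+r+d_{T-\sigma-1}(s')<0$.

Then switch to a max-min policy. This maintains $x_t+d_{T-t}(s_t)\ge0$, so the guarantee holds. By (1),
$$\Delta\le J+\mathbb E\big[(T-\sigma)\mu(s_\sigma)-d_{T-\sigma}(s_\sigma)\big]+O(1).$$
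The bracket is always $O(T)$. It is $O(1)$ in case 1. It is also $O(1)$ in case 3, where $0\le g(s_\sigma)\le\mu(s_\sigma)\le0$. It remains to show that the other cases have probability $O(J/T)$.

This is immediate for case 2. In case 4 with $g(s')\le0$, the offending outcome is below its floor, so the toll policy would quit next with probability bounded away from zero. In case 4 with $g(s')>0$, a small fixed $\varepsilon$ satisfies
$$w_\sigma\le-g(s')(T-\sigma)+O(1)\le\alpha\sigma-\varepsilon T,$$
and (5) applies.

*We show $J\lesssim1+\Delta$.* Let $\pi$ be an optimal constrained policy, and let $m=\lfloor\varepsilon T\rfloor$ for a small fixed $\varepsilon<1/4$. Under $\pi$ we always have $x_t+d_{T-t}(s_t)\ge0$. For $t\le2m$ the wealth is $O(\varepsilon T)$, so $g(s_t)\ge0$ and no floor is violated.

In the toll process, imitate $\pi$ for $2m$ steps, with two exceptions. Loop on reaching a state with $\mu\le0$, and otherwise quit if $\pi$ selects an action with $\gamma>0$. By (1), the expected payment during these steps is $O(1+\Delta)$.

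The imitation stays in $X=\{q:\theta(q)<\infty\}$. Let $X^*$ be the largest free subset of $X$. By Lemma 2(b), applied to the second block of $m$ steps, the probability of being at a state outside $X^*$ at time $m$ is $O((1+\Delta)/T)$. By (5), the same bound holds for reaching time $m$ with $w_m\le\alpha m/2$.

Now change the policy at time $m$. On these two events, quit. Otherwise follow the free rule of $X^*$, quitting only when forced. By Lemma 2(a), this continuation costs $O(1+T\beta^{\alpha m/2})=O(1)$. The total is $O(1+\Delta)$. □

## 5. GROWTH RATES

Fix a toll process with $n$ states. Let $W\ge1$ be an integer bound on the absolute rewards, and let $p_0$ be the least positive outcome probability. Let $b$ be $nW+1$ plus the largest absolute value of a finite floor, taken as zero if there is none. Put $C_0=1+p_0^{-n}$.

## 5.1 Levels

Away from the floors, one unit of wealth changes the cost by at most a constant factor.

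LEMMA 4. *If $|x|\ge b$, then $J(q,x-1)\le C_0J(q,x)$ for every $T$.*

PROOF. Let $c_0=(q,x)$, and write $c^-$ for $c$ with one unit less wealth. Call $c$ *good* if $J(c^-)\le p_0^{-n}J(c_0)$, and *bad* otherwise. By (3), a configuration that the optimal policy can reach from $c_0$ within $n$ steps has value at most $p_0^{-n}J(c_0)$.

Consider a configuration that this policy can reach along a path of bad configurations, and take a shortest such path. Suppose it has at least $n$ steps. Two of its first $n+1$ configurations then have the same state and different wealths. The richer one is good by monotonicity, a contradiction.

All configurations reachable in this way thus have wealth within $(n-1)W$ of $x$. Removing one unit of their wealth crosses no floor. From $c_0^-$, we can therefore imitate the optimal policy from $c_0$ until it quits or reaches a good configuration, and then play optimally. This gives $J(c_0^-)\le J(c_0)+p_0^{-n}J(c_0)$. □

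Put $\operatorname{hi}(q)=J(q,b)$ and $\operatorname{lo}(q)=J(q,-b)$. These are the costs at high and low wealth, so $\operatorname{hi}\le\operatorname{lo}$. For a set of states, the same notation denotes the maximum over the set. Lemma 4 gives

$$J(q,x)\ge C_0^{-x}\operatorname{hi}(q)\qquad(x\ge0).\tag{6}$$

Through Lemma 8, we restrict $T$ to a sequence along which all ratios among the finitely many functions
$$1,\qquad T,\qquad J_T(q,x)\quad(|x|\le b)$$
converge in $[0,\infty]$. We call their $\asymp$-classes *levels*, and identify each level with a representative. Levels are totally ordered.

By Lemma 4, $J(q,x)\asymp\operatorname{hi}(q)$ for fixed $x\ge b$, and $J(q,x)\asymp\operatorname{lo}(q)$ for fixed $x\le-b$. Every fixed configuration therefore has a level. Also, $\operatorname{hi}(q)\ll T$ implies $\theta(q)\le b$, and $\operatorname{lo}(q)\ll T$ implies $\theta(q)=-\infty$.

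## 5.2 Logarithmic Reserves

LEMMA 5. *(a) If $\operatorname{hi}(q)\ll T$, there are a level $N$ and a constant $C$ such that $\lg N\lesssim\operatorname{hi}(q)$, and $J(q,x)\lesssim1$ for $x\ge C\lg N$.*

*(b) If $X$ is nonempty and rising, and $\operatorname{lo}(X)\ll T$, then $\operatorname{lo}(X)\asymp\lg N$ for some level $N$.*

PROOF. (a) Let $X_N=\{q':\theta(q')<\infty,\ \operatorname{hi}(q')\lesssim N\}$. Leaving $X_T$ forces the planner to quit. Hence $q$ lies in a free subset of $X_T$, since otherwise Lemma 2(b) with $m=T$ would give $\operatorname{hi}(q)\gtrsim T$.

Let $N$ be the least level such that $q$ lies in a free subset of $X_N$. From wealth $x\ge b$, follow the free rule until the wealth is below $b+W$, and then play optimally. Lemma 2(a) gives $J(q,x)\lesssim1+\beta^xN$, which proves the second claim.

The first claim is trivial if $N\asymp1$. Otherwise, $q$ lies in no free subset of $X=\{q':\operatorname{hi}(q')\ll N\}$. Let $m=\lfloor\varepsilon\lg N\rfloor$ for a small fixed $\varepsilon$. By (6), a configuration outside $X$ reached from $(q,b)$ within $m$ steps has value
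$$J\gtrsim C_0^{-mW}N\gtrsim\sqrt N\gg m.$$
Quitting also costs more than $m$. Lemma 2(b) and (3) now give $\operatorname{hi}(q)\gtrsim m$.

(b) Let $N$ be the largest level supplied by (a) for a state of $X$. Then $\lg N\lesssim\operatorname{lo}(X)$. All floors on $X$ are $-\infty$, so its rule takes the wealth from $-b$ to $C\lg N$ at expected cost $O(\lg N)$. The remaining cost is $O(1)$. □

## 5.3 The Cost of Raising Wealth

Let $k=k(T)$ be an integer, and let $D=D(T)$ satisfy $1\ll D\lesssim\sqrt T$. A state $q$ is *$(k,D)$-steep* if, for some constant $y_0\ge1$,
$$J(q,k-y)\gtrsim D\min(y,D)\qquad\text{uniformly for } y\ge y_0.$$
Informally, each unit of wealth short of $k$ costs $D$, up to a total of $D^2$. The next lemma shows that only positive drift can avoid this cost.

LEMMA 6. *The states that are not $(k,D)$-steep form a rising set.*

PROOF. Let $X$ be this set, and call an action *inner* if all its outcomes are in $X$. There is a constant $y_1$ such that

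$$J(q,k-y)\gtrsim D\min(y,D)\tag{7}$$

whenever $y\ge y_1$ and the optimal policy at $(q,k-y)$ quits or takes an action that is not inner. Indeed, quitting costs $T\gtrsim D^2$, and such an action reaches a steep state with probability at least $p_0$.

Let $X^*$ be the largest rising subset of $X$. Let $R$ consist of the states of $X$ with no path to $X^*$ through inner actions. If $R$ is empty, extend the rule of $X^*$ by taking the first action of a shortest such path at every other state. This shows that $X$ is rising.

Suppose instead that $q\in R$. Inner actions preserve $R$, and $R$ has no nonempty rising subset. Take $\eta$ from Lemma 2(c). Run the optimal policy from $c=(q,k-y)$, and put $y_t=k-x_t$. Stop at the first time $\sigma$ when $y_t<y_1$, or the policy quits, or it selects an action that is not inner.

Up to $\sigma$, the process $Z_t=y_t-\eta(q_t)$ is a submartingale with bounded increments. Thus $\mathbb Ew_{\sigma\wedge t}\le O(1)$, and (4) gives $\mathbb E\sigma\lesssim J(c)$.

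Let $\psi(z)=D^2-((D-z)^+)^2$. We have $\psi'\ge0$ and $\psi(z+\xi)\ge\psi(z)+\psi'(z)\xi-\xi^2$. For fixed $T$ the stopped process $\psi(Z_t)$ is bounded, so
$$\psi(Z_0)\le\mathbb E\psi(Z_\sigma)+O(\mathbb E\sigma).$$
For $z\ge0$, $\psi(z)$ lies between $D\min(z,D)$ and $2D\min(z,D)$. By (7), $\psi(Z_\sigma)\le O(D+J(c_\sigma))$. Using (3), we obtain
$$D\min(y-O(1),D)\le O(D+J(c)).$$
When $y$ exceeds a large constant and $T$ is large, the left side absorbs the term $O(D)$. Hence $q$ is steep, a contradiction. □

For the matching upper bound, fix a level $\rho$ with $1\ll\rho\ll T$, and put
$$Q^+=\{q:\operatorname{hi}(q)\lesssim\rho\},\qquad Q^-=\{q:\operatorname{lo}(q)\lesssim\rho\}.$$
We define a *unit cost* $u$. If $Q^-$ is rising, let $u=1$. Otherwise let $u=\sqrt M$, where $M$ is the least level such that either $M\asymp T$, or $Q^-$ is contained in a rising set $X$ with $\operatorname{lo}(X)\lesssim M$. In this case $M\gg\rho$, since otherwise $X=Q^-$.

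LEMMA 7. *Uniformly over integers $k\ge1$,*
$$\rho\lesssim uk+\max_{q\in Q^+}J(q,k).$$

PROOF. Let $\mathcal C$ be the set of fixed configurations with $J\lesssim\rho$. None of them is below its floor. Call an action at a configuration *safe* if all its outcomes are in $\mathcal C$.

*Step 1. For fixed $c\in\mathcal C$ and fixed $y$, the optimal policy from $c$ reaches wealth at least $y$ using only safe actions with probability $1-o(1)$.*

Stop at the first time $\sigma$ when the policy reaches that wealth, quits, or selects an unsafe action. By (4), $\mathbb E\sigma<\infty$. By monotonicity, the configurations outside $\mathcal C$ with wealth at most $y+W$ satisfy $J\gg\rho$ uniformly. In the last two cases, therefore, $J(c_\sigma)\gg\rho$ uniformly. Since $\mathbb EJ(c_\sigma)\le J(c)\lesssim\rho$, those cases have probability $o(1)$.

*Step 2. Suppose $Q^-$ is nonempty, and let $\Phi(x)=\max_{q\in Q^-}J(q,x)$. For each fixed $x_1$, we have $\Phi(x)\le\Phi(x+1)+O(u)$ uniformly for $x\ge x_1$.*

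All floors on $Q^-$ are $-\infty$. If $Q^-$ is rising, the claim follows from Lemma 2(a).

Otherwise, apply Step 1 to $(q,-b-W)$ with $q\in Q^-$ and $y=-b-W+1$. Before wealth $y$ is reached, all outcomes have wealth at most $-b$, so safe actions stay in $Q^-$. Actions that stay in $Q^-$ can thus gain one unit with probability arbitrarily close to 1. Concatenating such policies gives $\limsup w_t=\infty$ with probability arbitrarily close to 1. By (F3), some rule on $Q^-$ achieves this almost surely.

The recurrent classes of this rule have nonnegative mean reward. By (F1), $Z_t=w_t+\eta(q_t)$ is a submartingale for some $\eta$. Stop at the first time $\sigma$ with $w_t\ge1$ or $w_t\le-u$. Optional stopping gives $\mathbb P[w_\sigma\le-u]=O(1/u)$.

Choose a constant $C$ with $Z_t+u+C\ge0$ up to $\sigma$. The conditional mean increment of $(Z_t+u+C)^2$ is at least the conditional mean of $(Z_{t+1}-Z_t)^2$, and its total increase is at most $O(u)$. Hence $\mathbb E\sum_{t<\sigma}(Z_{t+1}-Z_t)^2=O(u)$. From every state, $Z$ changes by at least a fixed amount within $n$ steps with probability at least $p_0^n$, since otherwise $w_t$ would stay bounded. Summing over blocks of $n$ steps gives $\mathbb E\sigma=O(u)$.

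Finally, $\Phi(-y)\lesssim y+M$ for $y\ge0$. This is trivial if $M\asymp T$. Otherwise, follow the rule of the set $X$ in the definition of $M$ until the wealth is at least $-b$. By (3),
$$\Phi(x)\le O(u)+\Phi(x+1)+O\big((u+M)/u\big)=\Phi(x+1)+O(u).$$

*Step 3.* For integers $m\ge0$, let
$$\Psi(m)=\max\{J(q,x+m):(q,x)\in\mathcal C,\ x\ge-b\}.$$
For $x\ge b$, membership of $(q,x)$ in $\mathcal C$ depends only on $q$. The maximum is therefore attained with $|x|\le b$, and $\Psi(0)\asymp\rho$.

By Step 1, each of these finitely many configurations has a finite path of safe actions to wealth at least $b+1$. Fix these paths independently of $T$, and let $\varepsilon>0$ be a lower bound on their probabilities.

Start with $m$ extra units of wealth, and follow the path until it ends or an outcome deviates from it. The tolls are $O(1)$. If the path is completed, the remaining cost is at most $\Psi(m+1)$. After a deviation we are at $(q',x'+m)$, where $(q',x')\in\mathcal C$ and $x'$ is bounded. If $x'\ge-b$, the remaining cost is at most $\Psi(m)$. If not, then $q'\in Q^-$, and Step 2 bounds it by $\Phi(m-b)+O(u)\le\Psi(m)+O(u)$. Therefore
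$$\Psi(m)\le O(u)+\varepsilon\Psi(m+1)+(1-\varepsilon)\Psi(m).$$
This gives $\Psi(m)\le\Psi(m+1)+O(u)$. Sum over $m<k+b$, and use $\Psi(k+b)\le\max_{q\in Q^+}J(q,k)$. □

## 5.4 Classification

LEMMA 8. *Every level belongs to a finite subset $\mathcal R_0\subset\mathcal R$ that does not depend on the chosen sequence of horizons.*

PROOF. The levels $T$ and 1 are in $\mathcal R$. We treat the others in decreasing order. Fix a level $1\ll\rho\ll T$, and suppose every higher level $N$ is in $\mathcal R$. For each such $N$, $\lg N$ has the order of an iterated logarithm. This applies whenever $\lg N\gtrsim\rho$, since then $N\gg\rho$. Take $Q^\pm$, $u$ and $M$ as in Lemma 7.

*Case 1: $Q^-$ is rising.* Let $N$ be the largest level supplied by Lemma 5(a) for a state of $Q^+$. Then $\lg N\lesssim\rho$. Lemma 7 with $k=\lceil C\lg N\rceil$ gives $\rho\lesssim\lg N$. Hence $\rho\asymp\lg N$ is an iterated logarithm.

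*Case 2: $Q^-$ is not rising.* We first identify the unit cost. If $M\ll T$, the set $X$ defining $M$ has $\operatorname{lo}(X)\asymp M$ by minimality. Lemma 5(b) then gives $M\asymp\lg N$ for some level $N$. Whether or not $M\asymp T$, it follows that $M\asymp\lambda_i$ for some finite $i$.

Let $X_0$ be the set of states that are not $(0,u)$-steep. It is rising by Lemma 6. Every state with $\operatorname{lo}\gtrsim M$ is steep, so $\operatorname{lo}\ll M$ on $X_0$. By minimality of $M$, some state of $Q^-$ is outside $X_0$. Its steepness gives
$$\sqrt{\lambda_i}\asymp u\lesssim\rho\ll\lambda_i.$$

Every level $N$ with $\lg N\ll\lambda_i$ satisfies $\lg N\lesssim\lambda_{i+1}$. This is direct if $N\lesssim\rho$, and follows from the induction hypothesis otherwise. Lemma 5(b) thus gives $\operatorname{lo}\lesssim\lambda_{i+1}\ll\rho$ on $X_0$. Together with Lemma 5(a), we obtain, for some constant $C$,

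$$
\begin{aligned}
&q\text{ is }(0,u)\text{-steep}&&\text{if }\operatorname{lo}(q)\gtrsim\rho,\\
&J(q,x)\lesssim1&&\text{if }\operatorname{hi}(q)\ll\lambda_i\text{ and }x\ge C\lambda_{i+1}.
\end{aligned}\tag{8}
$$

We next identify the reserve. Let $N$ be the least level with $N\gtrsim\rho$ such that either $N\asymp M$, or $Q^+$ is contained in a rising set $Y$ with $\operatorname{hi}(Y)\lesssim N$. Put $\kappa=\lg(N/u)$.

Take $k=\lceil C'\kappa\rceil$ for a large constant $C'$, and let $q\in Q^+$. If $N\asymp M$, then $\kappa\asymp\lambda_{i+1}$, and (8) gives $J(q,k)\lesssim1$. Otherwise, follow the rule of $Y$ until the wealth is at least $C\lambda_{i+1}$ or below $b+W$. Lemma 2(a) and (8) give
$$J(q,k)\lesssim\lambda_{i+1}+\beta^kN\lesssim u.$$
In either case, Lemma 7 gives $\rho\lesssim u\kappa$.

If $N\asymp\rho$, this says that $\rho/u\lesssim\lg(\rho/u)$. Then $\rho/u$ is bounded, and $\rho\asymp\sqrt{\lambda_i}$.

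Suppose $N\gg\rho$. Then $N\in\mathcal R$ and $u\ll N\lesssim\lambda_i$. So $N$ is $\lambda_i$ or $\sqrt{\lambda_i}\,\lambda_j$ with $i<j<\infty$, and $\kappa$ has order $\lambda_{i+1}$ or $\lambda_{j+1}$, respectively. Thus $u\kappa$ has an order in $\mathcal R$, and it remains to prove $\rho\gtrsim u\kappa$.

Now take $k=\lfloor\varepsilon\kappa\rfloor$ for a small fixed $\varepsilon$, so that $1\ll k\ll u$. We claim that every state $q$ with $\operatorname{hi}(q)\gtrsim N$ is $(k,u)$-steep. For $0\le y\le2k$, (6) gives
$$J(q,k-y)\gtrsim C_0^{-k}N\gtrsim u\sqrt{N/u}\gtrsim uk.$$
For $y>2k$, use the first line of (8) and $y-k\ge y/2$.

By Lemma 6, the states that are not $(k,u)$-steep form a rising set, and we have just shown that $\operatorname{hi}\ll N$ on it. By minimality of $N$, some $q\in Q^+$ is $(k,u)$-steep. Hence
$$\rho\gtrsim J(q,b)\gtrsim u\min(k-b,u)\asymp u\kappa.$$

This completes the induction. Each step increases the largest finite index in use by at most one, and there are at most $n(2b+1)+2$ levels. This gives the finite set $\mathcal R_0$. □

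THEOREM 1. *Fix a finite MDP with rational data and thresholds $L_T$ that are regular at a state $s$. There are $p\ge1$ and $\rho_0,\dots,\rho_{p-1}\in\mathcal R$ such that*
$$1+\Delta_T(s,L_T)\asymp\rho_{T\bmod p}(T).$$

PROOF. By Lemma 3, it suffices to show that $J_T(c)$ has a single order in $\mathcal R$ for each configuration $c$ of a toll process.

There is a constant $C$ such that, for every large $T$, $J_T(c)$ is within a factor $C$ of $\rho(T)$ for some $\rho\in\mathcal R_0$. If not, choose horizons along which the best such factor tends to infinity. Passing to a subsequence as in Section 5.1 contradicts Lemma 8.

We have $J_T\le J_{T+1}\le2J_T$, and $\rho(T+1)\asymp\rho(T)$ for every rate. The ratio of two distinct members of $\mathcal R_0$ tends to zero or infinity. For large $T$, the rates at $T$ and $T+1$ must therefore coincide. □

## 6. MATCHING EXAMPLES

We now realize every rate. All coins below are fair, and there are four kinds of state.

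- The *haven* $H$ is absorbing. Each step gives reward 0 or 4, by a coin toss.
- A *gate* $G(f)$ has a fallback state $f$. The action *try* gives $-1$, and a coin decides whether it moves to $H$ or stays. The action *leave* gives 0, and a coin decides whether it moves to $H$ or $f$.
- A *savings state* $e_i$ has the action *earn*, which gives 1 and stays. For $i\ge1$, the action *go* gives 0 and moves to $G(e_{i-1})$.
- A *walk state* $z_{i,j}$, where $i<j\le\infty$, has three actions. *Walk* gives $\pm1$ by a coin toss and stays. *Retreat* gives 0 and moves to $e_i$. For finite $j$, *go* gives 0 and moves to $G(e_i)$ if $j=i+1$, and to $G(z_{i,j-1})$ otherwise. For $j=\infty$, *go* gives $-1$ and moves to $H$.

Only finitely many states are reachable from each state. All max-min values are nonnegative, and they are zero at $H$ and at the gates. A policy that guarantees nonnegative final wealth must therefore have nonnegative wealth at those states. In particular, it can *try* only with wealth at least 1.

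## 6.1 Time Outside the Haven

Over a horizon $t$, let $\tau$ be the number of steps taken from states other than $H$. Let $F_t(s,x)$ be the least value of $\mathbb E\tau$ among policies from $s$ that guarantee $x+w_t\ge0$. It is nonincreasing in $x$.

Assign to $e_i$ the pair $(\rho,\kappa)=(\lambda_i,\lambda_i)$, and to $z_{i,j}$ the pair $(\sqrt{\lambda_i}\,\lambda_j,\lambda_j)$. In this subsection, rates are evaluated at $t$.

LEMMA 9. *For each savings or walk state $f$, there is $\varepsilon>0$ such that $F_t(f,0)\lesssim\rho_f$ and $F_t(f,\lfloor\varepsilon\kappa_f\rfloor)\gtrsim\rho_f$.*

PROOF. We argue by induction along the construction. If the lemma holds for $f$, then for integers $k=k(t)\ge0$,

$$
\begin{aligned}
F_{t'}(G(f),k)&\lesssim1+2^{-k}\rho_f&&\text{if }t'\le t,\\
F_{t'}(G(f),k)&\gtrsim2^{-k}\rho_f&&\text{if }t/2\le t'\le t\text{ and }k\ll\kappa_f.
\end{aligned}\tag{9}
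$$

For the first bound, try up to $k$ times and then leave. For the second, a feasible policy tries at most $k$ times. With probability at least $2^{-k-1}$, it reaches $f$ with wealth at most $k$ and at least $t/4$ steps left. Replacing $t$ by $t/4$ changes each rate by at most a constant factor.

*Savings states.* We have $F_t(e_0,x)=t$ for $x\ge0$. For $i\ge1$, earning $\lceil\lambda_i\rceil$ times and then going costs $O(\lambda_i)$ by (9). Conversely, start with wealth $k=\lfloor\lambda_i/4\rfloor$. A policy either earns $k$ times, or enters the gate within $k$ steps with wealth at most $2k$. In the latter case its remaining cost is $\gtrsim2^{-2k}\lambda_{i-1}\gg\lambda_i$.

*Walk states, upper bound.* Put $u=\lceil\sqrt{\lambda_i}\rceil$. For finite $j$, let $G(f)$ be the gate reached by *go*. By construction,
$$\lg(\rho_f/u)\asymp\lambda_j\ll\kappa_f.$$
Let $k=\lceil\lg(\rho_f/u)\rceil$, or $k=1$ if $j=\infty$. Walk until the wealth is $k$ or $-u$, or $\lfloor t/2\rfloor$ steps have passed. At wealth $k$, go. Otherwise, retreat and earn until the wealth is nonnegative, for which there is enough time when $t$ is large. Then continue optimally.

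The walk lasts at most $ku$ steps in expectation. Going costs $O(u)$ by (9). The walk ends at $-u$ with probability at most $k/u$, and the remaining cost is then $O(u+\lambda_i)$. It runs out of time with probability $O(ku/t)$, at cost at most $t$. The total is $O(ku)$.

*Walk states, lower bound.* Now let $k=\lceil\frac12\lg(\rho_f/u)\rceil$, or $k=1$ if $j=\infty$. Run an optimal policy from wealth $\lfloor k/2\rfloor$, and let $F$ be its cost. Stop at the first time $\sigma$ when the wealth is $k$, or the policy selects an action other than *walk*, or $m=\lfloor\lambda_i/3\rfloor$ steps have passed. The shortfall $Y=k-x_\sigma\ge0$ satisfies
$$\mathbb EY\ge k/2,\qquad\mathbb EY^2\le k^2+\mathbb E\sigma\le k^2+F.$$

Let $A$ be the event that $Y>0$, $\sigma<m$, and the policy selects *go*. Feasibility gives $Y\le k$ on $A$, and rules out $A$ when $j=\infty$. For finite $j$, (9) shows that the remaining cost on $A$ is $\gtrsim u\sqrt{\rho_f/u}\gtrsim uk$. If $\mathbb P[A]\ge1/4$, we are done.

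Otherwise, the event $B=\{Y>0\}\setminus A$ satisfies $\mathbb E[Y\mathbf 1_B]\ge k/4$. By Cauchy–Schwarz,
$$\mathbb P[B]\ge\frac{k^2}{16(k^2+F)}.$$
On $B$, the policy has walked $m$ steps or retreats with wealth below $k\ll\lambda_i$. Hence $F\gtrsim\lambda_i\mathbb P[B]$. It follows that $F(k^2+F)\gtrsim\lambda_ik^2$, and so $F\gtrsim\min(\lambda_i,uk)\asymp uk$. □

## 6.2 Results

For a utility function $U$, define the price $\Delta_T^U$ as before, with $\mathbb EU(w_T)$ in place of $\mathbb Ew_T$.

THEOREM 2. *For every $\rho\in\mathcal R$, there is a finite MDP with rewards in $\{-1,0,1,4\}$, outcome probabilities in $\{\frac12,1\}$, and a state $s$ with $d_T(s)=0$ for all $T$, such that*
$$1+\Delta_T^U(s,0)\asymp\rho(T).$$
*This holds for $U(x)=x$, and for every $U$ whose difference quotients lie in an interval $[a_1,a_2]$ with $0<a_1\le a_2<\infty$.*

PROOF. For $\rho=1$, take $s=H$. Otherwise take $s=G(f)$ with $\rho_f=\rho$. Only *leave* is feasible at the start, so $F_T(s,0)\asymp\rho$ by Lemma 9. Without the constraint, trying repeatedly gives $\mathbb E\tau\le2$.

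Let $\Sigma_m$ denote a sum of $m$ independent haven rewards. Condition on the part of a run outside $H$, and suppose it has $m$ steps and total reward $y$. Then $|y|\le m$, and $w_T$ is distributed as $y+\Sigma_{T-m}$. Adding an independent copy of $\xi=\Sigma_m-y$ gives the distribution of $\Sigma_T$.

We have $m\le\mathbb E\xi\le3m$ and $\operatorname{Var}\xi=4m$. The negative part of $\xi$ is at most $(\xi-\mathbb E\xi)^2/(4\mathbb E\xi)$, so its mean is at most 1. Every policy therefore satisfies
$$a_1\mathbb E\tau-a_2\le\mathbb EU(\Sigma_T)-\mathbb EU(w_T)\le3a_2\mathbb E\tau+a_2.$$
Thus the unconstrained optimum is $\mathbb EU(\Sigma_T)+O(1)$, and $1+\Delta^U_T(s,0)\asymp F_T(s,0)$. □

Subtracting 5 from every reward and $5T$ from the threshold gives examples with strictly negative rewards.

Neither the regularity of the thresholds nor the linearity of the utility can be dropped from Theorem 1. At $G(e_0)$, the thresholds $L_T=-\lfloor\frac13\log_2T\rfloor$ have price $\asymp T^{2/3}$, by (9) and the preceding proof. For the utility, offer an initial choice between a sink with reward 1 per step and a coin toss between sinks with rewards 0 and 2. The guarantee $L_T=d_T$ forbids the toss. With $U(x)=2x-(1+x)^{1/3}$ on $x\ge0$, its price is $\asymp T^{1/3}$.

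## 7. CONCLUSIONS

We determined the possible orders of the expected reward lost to a worst-case guarantee, for fixed finite MDPs with rational data and regular thresholds. They are exactly the members of $\mathcal R$. A guarantee that is free in the long-run average can still cost $\Theta(\sqrt T\log T)$, and it cannot cost more.

Our constants depend on the MDP, and the proof does not give an efficient procedure for finding the rate of a given instance. The complexity of that problem remains open, as does the list of rates under several simultaneous guarantees.
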